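# Hebbian Plasticity Alone Can Implement Nonlinear Predictive Coding in a Balanced Cortical Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit models of deep supervised learning usually give each synapse an error signal or let it compare two phases of activity. Golkar et al. found that whitening interneurons can make errors implicit, but their circuit is linear, is derived from an upper bound, and keeps a non-Hebbian rule. We construct a nonlinear circuit of arbitrary depth in which every synapse obeys the same rule, $\dot w=\text{post}\times\text{pre}-w$. It has no error neurons, one-to-one wiring or second phase. The model runs in continuous time, with bounded pyramidal cells and instantaneous linear relay cells and interneurons. On an invariant set of balanced states, it performs exact preconditioned gradient descent on a predictive coding objective. Balance arises exponentially fast from unrelated full-rank initial weights, provided excitation initially dominates inhibition and the relay cells have a large enough transient leak. On a fixed batch, the gradient is then square-integrable in time. If all layers below the output are wider than the batch and the targets lie in the operating range, the time-averaged objective tends to its global minimum from almost every such initialization. Finally, near resting states with full-rank, unsaturated activity, a weak teacher produces preconditioned backpropagation, even when learning rates differ slightly between synapses.

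## 1 Introduction

Predictive coding (PC) derives both neural dynamics and plasticity from one objective [1, 2]. Its standard circuit pairs every value neuron with an error neuron, an arrangement that has been hard to identify in cortex. Golkar et al. [3] removed the error neurons by constraining the covariance of the hidden activity. They concluded that cortical learning needs neither one-to-one wiring nor multiplexed signals.

Their evidence comes from linear networks, where depth adds no expressive power. They left open the nonlinear case and whether interneuron synapses must be wired symmetrically. The nonlinear case has a specific obstacle. Whitening a linear layer is a change of basis, whereas whitening a nonlinear layer restricts what it can compute.

We avoid this obstacle by moving the constraint onto linear relay cells placed between the nonlinear layers. The upper bound of [3] becomes tight, and the non-Hebbian rule becomes unnecessary. Each weight matrix of the learned network is a *ratio* of two synaptic matrices. When both follow Hebb's rule, their ratio follows an error-correcting rule.

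**Contributions**

- In balanced states, uniform Hebbian plasticity is exact preconditioned gradient descent on a nonlinear PC objective. This holds at any depth, feedback strength and batch size (Theorem 1).
- With a transient leak, the circuit balances itself from an explicit open set of initial weights that need no symmetry. On a fixed batch, its gradient is square-integrable (Theorem 2).
- For almost every such initialization, a module with more relay cells than samples has vanishing time-averaged error. This gives a global optimality result (Theorem 3).
- Near regular resting states, weak teaching gives descent on the ordinary feedforward loss. This survives small differences in learning rates and a small permanent leak (Theorem 4).

## 2 Related work and review of predictive coding

Local approximations to backpropagation obtain their errors in several ways. Contrastive methods subtract Hebbian terms measured in two phases [4–6]. Other models give synapses access to an error-carrying population [2, 7], a dendritic mismatch [8] or a burst signal [9]. Deep similarity matching [10] uses Hebbian rules in a single phase, but optimizes an unsupervised min-max objective. We know of no earlier circuit proved to descend a deep nonlinear supervised loss in one phase when all plasticity is Hebbian in the activities of value neurons.

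Several of our ingredients are known.

- The covariance bound and its interneuron multipliers come from [3]. A single relay module is a principal subspace network of the kind studied in [11, 12].
- Fitting a linear map through its graph is total least squares [13], which has single-layer Hebbian implementations [14].
- Equal updates with decay make reciprocal weights agree [15, 10].
- Our balance identity is an analogue of one that Lipshutz and Lipshutz [16] used for a single linear layer with fixed input statistics. Here the inputs to each module depend on all the other modules, and their covariance may degenerate.

**Notation.** Brackets $\langle\cdot\rangle$ average over a batch of $T$ samples, and $C_s=\langle ss^\top\rangle$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbol $Z$ collects the activities $z^{(l)}$ of all layers and samples. Gradients in $Z$ use the batch-averaged inner product.

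### 2.1 Review of predictive coding

**Probabilistic model.** Fix widths $d_0,\dots,d_n$ and a smooth activation $f$. The feedforward network and its loss are

$$r^{(0)}=x,\quad z^{(l)}=W^{(l)}r^{(l-1)},\quad r^{(l)}=f(z^{(l)}),\qquad L(W)=\tfrac12\langle|z^{(n)}-y|^2\rangle .$$

PC treats the $z^{(l)}$ as latent variables. We put Gaussian noise of precision $g_a>0$ before each weight matrix and of precision $g_b>0$ after it. This gives

$$E=\sum_{l=1}^nE_l+\langle U\rangle,\qquad E_l=\Big\langle\min_w\ \tfrac{g_a}2|r^{(l-1)}-w|^2+\tfrac{g_b}2|z^{(l)}-W^{(l)}w|^2\Big\rangle, \tag{1}$$

where $U=\frac\beta2|z^{(n)}-y|^2+\sum_{l,i}\psi(z_i^{(l)})$ and $\beta\ge0$ is the strength of the teacher.

The prior $\psi$ keeps activities bounded. It is smooth, even and convex on $(-\rho,\rho)$, vanishes on an *operating range* $[-\rho_0,\rho_0]$, and satisfies $\psi'\to\infty$ at $\rho$. Apart from $\psi$, Eq. (1) is the objective of [2] with identity layers inserted. As $g_a\to\infty$, each $E_l$ tends to the usual squared prediction error.

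**Errors.** Within one term we drop superscripts, writing $r=r^{(l-1)}$ and $z=z^{(l)}$. Put

$$\Sigma=g_b^{-1}I+g_a^{-1}WW^\top,\qquad \varepsilon=\Sigma^{-1}(z-Wr).$$

Solving the quadratic problem in (1) gives

$$w=r+W^\top\varepsilon/g_a,\quad Ww=z-\varepsilon/g_b,\quad E_l=\tfrac12\langle\varepsilon^\top\Sigma\varepsilon\rangle,\quad \nabla_WE=-\langle\varepsilon w^\top\rangle . \tag{2}$$

## 3 A Hebbian predictive coding framework

### 3.1 Derivation of a tight bound

**Layers as subspaces.** Let $\xi=(\sqrt{g_a}\,r,\sqrt{g_b}\,z)$ and $k=d_{l-1}$. Let $P$ be the orthogonal projector onto the $k$-dimensional graph $\{(\sqrt{g_a}\,w,\sqrt{g_b}\,Ww)\}$. Then

$$E_l=\tfrac12\langle|\xi_\perp|^2\rangle,\qquad \xi_\perp:=(I-P)\xi=\big(-W^\top\varepsilon/\sqrt{g_a},\ \varepsilon/\sqrt{g_b}\big). \tag{3}$$

The first formula defines $E_l$ for every $k$-dimensional subspace, whether or not it is a graph.

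**Whitening constraint.** Write $P\xi=Vs$, where the columns of $V$ span the subspace. Under the constraint $C_s\preceq I$ we have, as in [3],

$$\langle|\xi-Vs|^2\rangle\le\langle|\xi|^2-2\xi^\top Vs\rangle+\|V\|_F^2 . \tag{4}$$

The basis of the subspace is arbitrary. Whenever $C_s$ is invertible we can choose the basis so that $C_s=I$, and (4) is then an equality. We enforce the constraint by adding $\operatorname{Tr}Q^\top Q(C_s-I)$ and maximizing over $Q$.

### 3.2 Neural dynamics and learning rules

We take gradient descent-ascent on the resulting objective and replace $V^\top$ and $Q^\top$ by independent matrices $F$ and $R$. Module $l$ then has relay cells $s\in\mathbb R^k$ and interneurons $q\in\mathbb R^m$, for any $m\ge k$. Both populations are at equilibrium:

$$F\xi=Rq+\lambda s,\qquad q=Qs. \tag{5}$$

The transient leak $\lambda(t)=\lambda_0e^{-2t}$ stabilizes this loop while $R$ and $Q$ are still unrelated.

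The relay cells produce dendritic potentials through $V^{(l)}s^{(l)}=(\sqrt{g_a}\,v_a^{(l-1)},\sqrt{g_b}\,v_b^{(l)})$. For each sample, the pyramidal cells start in $(-\rho,\rho)$ and obey

$$\tau\dot z^{(l)}=g_b\big(v_b^{(l)}-z^{(l)}\big)+g_af'(z^{(l)})\odot\big(v_a^{(l)}-f(z^{(l)})\big)-\psi'(z^{(l)}). \tag{6}$$

Here $\tau>0$ is arbitrary. For $l=n$, the middle term is replaced by $\beta(y-z^{(n)})$. At the same time, all synapses follow one rule:

$$\dot F=\langle s\xi^\top\rangle-F,\quad \dot V=\langle\xi s^\top\rangle-V,\quad \dot Q=\langle qs^\top\rangle-Q,\quad \dot R=\langle sq^\top\rangle-R. \tag{7}$$

From now on, $P$ is the orthogonal projector onto the row space of $F$. Write $F^\top=\binom{\sqrt{g_a}F_a}{\sqrt{g_b}F_b}$. When the square block $F_a$ is invertible, this row space is the graph of the *effective weight*

$$W=F_bF_a^{-1}.$$

We also put $\Gamma=F_aF_a^\top$.

## 4 Biological implementation

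### 4.1 Neural architecture

As in [3], Eq. (6) describes a soma coupled to basal and apical compartments by conductances $g_b$ and $g_a$. Relay cells receive input from two adjacent pyramidal layers. They project to the basal dendrites of the upper layer and the apical dendrites of the lower one. Interneurons contact only the relay cells of their own module. All four synaptic matrices are dense.

A pyramidal cell has one state variable. As in [2], the circuit below it sees $z$, the circuit above it sees $f(z)$, and feedback is gated by $f'(z)$. Errors exist as voltage differences between compartments, but no learning rule reads them.

### 4.2 Features and limitations

No two synapses need to be matched in advance. For this circuit, that answers the question in [3] about interneuron symmetry. Reciprocal weights do become symmetric through learning, so the model does not explain lasting anatomical asymmetry.

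Weights and activities are signed, and Dale's law is not enforced. Relay cells and interneurons are linear and instantaneous. Each module has as many relay cells as its lower layer has neurons. The ratio of the Hebbian term to the decay term must be the same at all synapses, including in Theorem 4.

Theorems 1 and 2(a) cover online learning, which is the case $T=1$ with changing data. The other results concern a fixed batch.

## 5 Theoretical arguments

All proofs are in the Supplementary Materials.

**Hebb's rule is a gradient rule.** Call a state *balanced* if every module satisfies

$$V=F^\top,\qquad R=Q^\top,\qquad FF^\top=RR^\top\succ0. \tag{8}$$

The last condition says that the excitatory and inhibitory weights onto the relay cells have the same Gram matrix. Every network $W$ is represented by some balanced state: take $F_a=I$, $F_b=W$ and any $Q$ with $Q^\top Q=FF^\top$.

**Theorem 1.** *Let $\lambda_0=0$, and let the data be any bounded, piecewise continuous function of time. A solution of (5)–(7) that starts balanced exists and stays balanced for all time. It satisfies $\tau\dot Z=-\nabla_ZE$ and, whenever $F_a$ is invertible,*

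$$\dot W=-\Sigma\,(\nabla_WE)\,\Gamma^{-1}.$$

*While the data are constant,*

$$\dot E=-\tau\langle|\dot z|^2\rangle-\sum_l\big\|\langle\xi^{(l)}_\perp s^{(l)\top}\rangle\big\|_F^2 .$$

The error arises through a cancellation. Since $\dot F_a=\langle rs^\top\rangle-F_a$ and $\dot F_b=\langle zs^\top\rangle-F_b$,

$$\dot W=(\dot F_b-W\dot F_a)F_a^{-1}=\big\langle(z-Wr)s^\top\big\rangle F_a^{-1}. \tag{9}$$

Balance makes the remaining factor the correct one and makes the neural dynamics carry credit between layers.

**The circuit balances itself.** Call an initial state *admissible* if every module satisfies

$$\operatorname{rank}Q=k,\qquad FF^\top\succ RR^\top,\qquad \lambda_0>\tfrac14\|R^\top-Q\|^2 .$$

These conditions are open and leave $V$ arbitrary. Independent Gaussian matrices satisfy them with probability as close to one as desired, if $R$ has small enough variance and $\lambda_0$ is large enough. We measure stationarity in the activities and subspaces by

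$$\|\operatorname{grad}E\|^2=\|\nabla_ZE\|^2+\sum_l\|(I-P^{(l)})C_{\xi^{(l)}}P^{(l)}\|_F^2 .$$

**Theorem 2.** *Start from any admissible state.*

*(a) For any bounded, piecewise continuous data, the solution exists for all time, the weights stay bounded, and $F$ keeps rank $k$. The mismatches $V-F^\top$, $R-Q^\top$ and $FF^\top-RR^\top$ are $O(e^{-t})$.*

*(b) For a fixed batch, $\int_0^\infty\|\operatorname{grad}E\|^2dt<\infty$.*

In particular, the smallest squared gradient seen by time $t$ is $o(1/t)$, as for ordinary gradient flow. The theorem makes no assumption on the rank of the activity.

**Wide circuits reach the global minimum.** We say that a nonnegative function $h$ *vanishes on average* if $t^{-1}\int_0^th\to0$.

**Theorem 3.** *Fix $\lambda_0>0$, $\beta>0$ and a batch of $T$ samples whose targets lie in the operating range. For Lebesgue-almost every admissible initial state, the following hold.*

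*(a) $E_l$ vanishes on average for every $l$ with $d_{l-1}>T$.*

*(b) If $d_0,\dots,d_{n-1}>T$, then $E$ vanishes on average.*

*(c) Suppose only that $d_{n-1}>T$. For every $\kappa>0$, the fraction of $[0,t]$ on which all effective weights exist, $\max_l\|W^{(l)}\|\le1/\kappa$ and $L(W)\ge\kappa$ tends to zero.*

Thus a last hidden layer of width $T+1$ rules out convergence to any finite network with positive training loss. We do not exclude unbounded effective weights. If they stay bounded, then $L(W)$ vanishes on average.

**A weak teacher gives backpropagation.** We now allow imperfections. Each synapse multiplies its rule (7) by its own rate $\eta$, and the leak is $\lambda_\infty+\lambda_0e^{-2t}$.

Fix a batch. Let $Z(W)$ be the forward pass and $\mathcal J$ its derivative in $W$. Call $W$ *regular* if $Z(W)$ lies in the interior of the operating range and $C_{r^{(0)}},\dots,C_{r^{(n-1)}}$ are invertible. This requires $T\ge d_0,\dots,d_{n-1}$, so it complements Theorem 3. A *resting state over $W$* has effective weights $W$, activities $Z(W)$, leak $\lambda_\infty$, and

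$$V=F^\top,\qquad R=Q^\top,\qquad FF^\top=RR^\top+\lambda_\infty I,\qquad\Gamma=C_r .$$

**Theorem 4.** *For each compact set $\mathcal W$ of regular networks there are $\delta,c>0$ with the following property. Let all rates satisfy $|\eta-1|\le\delta$, and let $0\le\lambda_\infty\le\delta$. Fix an initial state from which the circuit with $\beta=0$ converges to a resting state over some $W_0\in\operatorname{int}\mathcal W$. Every state close enough to such a resting state qualifies.*

*As $\beta\to0$, the effective weights $W(u/\beta)$ converge to a solution of*

$$\frac{d\bar W}{du}=-\mathcal A(u)\nabla L(\bar W),\qquad\bar W(0)=W_0,$$

*where $\mathcal A+\mathcal A^*\succeq cI$. The convergence is locally uniform in $u>0$ until $\bar W$ leaves $\operatorname{int}\mathcal W$. When all $\eta=1$ and $\lambda_\infty=0$,*

$$\mathcal A=(\mathcal A_0^{-1}+\tau\mathcal J^*\mathcal J)^{-1},\qquad(\mathcal A_0X)^{(l)}=\Sigma^{(l)}X^{(l)}C_{r^{(l-1)}}^{-1}.$$

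The tolerance $\delta$ does not shrink with $\beta$. The imperfections therefore change the preconditioner without biasing the limiting gradient. The factor $C_r^{-1}$ is the one used in layerwise natural gradient methods [17].

## 6 Conclusion

Placing the covariance constraint of [3] on linear relay cells gives a circuit that learns a deep nonlinear network with one Hebbian rule and one phase. In this model, synapses need no access to an error signal. Hence the observation that plasticity depends only on pre- and postsynaptic activity would not, by itself, rule out gradient-based learning.

We have not proved convergence under random sampling of the data. We also do not know whether a typical admissible state lies in the basin required by Theorem 4. The work is theoretical, and performance at scale has not been tested.

# Supplementary Materials

We work in one module unless a sum over $l$ is shown. Positive constants $K$ and $c$ may depend on the model, data and initial state, but not on time. The vector $\xi$ and its derivatives in $z$ are bounded, because $|z_i|<\rho$. Letting $z$ stack all layers of one sample and $J_l=\partial\xi^{(l)}/\partial z$, Eq. (6) reads

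$$\tau\dot z=-\sum_lJ_l^\top\big(\xi^{(l)}-V^{(l)}s^{(l)}\big)-\nabla U. \tag{10}$$

## A Balance identities and proof of Theorem 1

Define

$$M=\lambda I+RQ,\qquad\Delta=R^\top-Q,\qquad D=FF^\top-RR^\top,\qquad\nu(t)=\int_0^t\langle|s|^2\rangle .$$

Eq. (5) says that $Ms=F\xi$.

**Lemma 1.** *Let $Q(0)$ have rank $k$. While the solution exists with $M$ invertible, $V-F^\top$ and $\Delta$ equal $e^{-t}$ times their initial values, $Q$ keeps rank $k$, and*

$$D(t)=e^{-2t}\Big(D(0)+2\lambda_0\int_0^tC_s\Big), \tag{11}$$

$$\tfrac d{dt}\log\det Q^\top Q=2\dot\nu-2k,\qquad\tfrac d{dt}\|Q\|_F^2=2\langle|q|^2\rangle-2\|Q\|_F^2, \tag{12}$$

$$|\xi|^2-|q|^2=|\xi-F^\top s|^2+2\lambda|s|^2-|\Delta s|^2-s^\top Ds. \tag{13}$$

*Proof.* The Hebbian terms cancel in the equations for $V-F^\top$ and $\Delta$. By (5),

$$\dot FF^\top-\dot RR^\top=\langle s(F\xi-Rq)^\top\rangle-D=\lambda C_s-D .$$

Adding the transpose and integrating gives (11). The rank statement and (12) follow from $\dot Q=Q(C_s-I)$. For (13), expand $|\xi-F^\top s|^2$ using

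$$s^\top F\xi=\lambda|s|^2+(R^\top s)^\top q,\qquad|F^\top s|^2=|R^\top s|^2+s^\top Ds,\qquad R^\top s-q=\Delta s.\qquad\square$$

*Proof of Theorem 1.* By Lemma 1, the equalities in (8) persist. Therefore $M=FF^\top$, $Vs=P\xi$ and $|q|=|P\xi|\le K$. By (12), $Q$ is bounded and $\det Q^\top Q\ge ce^{-2kt}$, so $M^{-1}$ is bounded on finite intervals. All currents in (10) other than $\psi'$ are bounded, so $z$ cannot reach $\pm\rho$. The solution is therefore global.

Since $Vs=P\xi$, Eq. (10) is $\tau\dot Z=-\nabla_ZE$. The minimizer in (1) is $w=F_as$, so $s^\top F_a^{-1}=w^\top\Gamma^{-1}$. Eqs. (9) and (2) give

$$\dot W=\Sigma\langle\varepsilon w^\top\rangle\Gamma^{-1}=-\Sigma(\nabla_WE)\Gamma^{-1}.$$

Finally, $E_l=\frac12\langle\min_s|\xi-Vs|^2\rangle$ and

$$\dot V=\langle\xi_\perp s^\top\rangle+V(C_s-I). \tag{14}$$

By the envelope theorem and $V^\top\xi_\perp=0$, the change of $V$ contributes $-\langle\xi_\perp^\top\dot Vs\rangle=-\|\langle\xi_\perp s^\top\rangle\|_F^2$ to $\dot E$. $\square$

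## B Proof of Theorem 2

### B.1 Existence and boundedness

Let $S=(M+M^\top)/2$. For every vector $w$,

$$w^\top Sw\ge\lambda_0e^{-2t}|w|^2+|Qw|^2-\|\Delta(0)\|e^{-t}|w||Qw| .$$

By admissibility, the right side is a positive definite form in $(e^{-t}|w|,|Qw|)$. With (11), this gives

$$S\succeq c(Q^\top Q+e^{-2t}I),\qquad ce^{-2t}I\preceq D\preceq Ke^{-2t}(1+\nu)I. \tag{15}$$

In particular, $\|M^{-1}\|\le Ke^{2t}$ and $FF^\top\succeq D\succ0$. Since $|\xi-F^\top s|\ge|\xi_\perp|$, Eq. (13) yields

$$\langle|\xi|^2-|q|^2\rangle\ge2E_l-Ke^{-2t}(1+\nu)\dot\nu. \tag{16}$$

Insert this into the second equation of (12) and integrate:

$$\|Q\|_F^2\le K+Ke^{-2t}(1+\nu)^2 .$$

The first equation of (12) now gives $\nu\le kt+K+k\log(1+\nu)$. Hence

$$\nu(t)\le K(1+t). \tag{17}$$

It follows that $Q$ is bounded and $\|D\|\le K(1+t)e^{-2t}$. Then $R$, $F$ and $V$ are bounded by Lemma 1. On finite intervals $s=M^{-1}F\xi$ is bounded, so $z$ cannot reach $\pm\rho$. This proves (a).

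Integrating by parts and using (17), we also have

$$\int_0^\infty e^{-bt}\,\dot\nu\,dt<\infty\qquad\text{for every }b>0. \tag{18}$$

### B.2 The relay output approaches the projection

Let $G=FF^\top$ and $F^+=F^\top G^{-1}$. From $G=RR^\top+D$ and (15), we get $\|F^+\|\le Ke^t$ and $\|F^+R\|\le1$. Eq. (5) gives

$$\omega:=P\xi-F^\top s=F^+(\lambda I-D-R\Delta)s .$$

Consequently

$$|\omega|+|P\xi-Vs|\le Ke^{-3t/4}|s|. \tag{19}$$

### B.3 A regularized Lyapunov function

The matrix $G$ may approach a singular matrix, so small mismatches need not have a small effect on $\dot P$. We therefore regularize at the intermediate scale $\mu=e^{-t/2}$. Put

$$\tilde E_l=\tfrac12\Big\langle\min_w\ |\xi-F^\top w|^2+\mu|w|^2\Big\rangle,$$

$$H=(\mu I+G)^{-1}G,\qquad B=I-F^\top(\mu I+G)^{-1}F,\qquad A=\langle\xi s^\top\rangle .$$

The minimizer is $\tilde s=(\mu I+G)^{-1}F\xi$ and its residual is $B\xi$. We have $FB\xi=\mu\tilde s$, $I-P\preceq B\preceq I$ and $\|A\|\le K\sqrt{\dot\nu}$.

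Because $F\xi=Gs+F\omega$, we can write $\tilde s-Hs=(\mu I+G)^{-1}F\omega$. We also have $\|(\mu I+G)^{-1}F\|\le\mu^{-1/2}$, and hence $\|F^\top(I-H)\|\le\sqrt\mu$. With (19), these give

$$|\tilde s-Hs|\le K\mu|s|,\qquad|Vs-F^\top\tilde s|\le K\sqrt\mu\,|s|. \tag{20}$$

Since $\dot F^\top=A-F^\top$, the envelope theorem gives

$$\frac{d\tilde E_l}{dt}=\langle(B\xi)^\top J_l\dot z\rangle-\langle\xi^\top BA\tilde s\rangle+\big(\mu+\tfrac12\dot\mu\big)\langle|\tilde s|^2\rangle .$$

By (20), the last two terms sum to at most $-\operatorname{Tr}(BAHA^\top)+K\mu\dot\nu$. By (10) and (20), the vector $\sum_lJ_l^\top B^{(l)}\xi^{(l)}+\nabla U$ differs from $-\tau\dot z$ by at most $K\sqrt\mu\sum_l|s^{(l)}|$. Young's inequality then yields

$$\frac d{dt}\Big(\sum_l\tilde E_l+\langle U\rangle\Big)\le-\frac\tau2\langle|\dot z|^2\rangle-\sum_l\operatorname{Tr}(BAHA^\top)^{(l)}+K\mu\sum_l\dot\nu^{(l)} .$$

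The function being differentiated and the traces are nonnegative. The last term is integrable by (18). Therefore

$$\int_0^\infty\Big(\langle|\dot z|^2\rangle+\sum_l\operatorname{Tr}(BAHA^\top)^{(l)}\Big)dt<\infty. \tag{21}$$

It remains to compare these quantities with the gradient. By (10), (18) and (19), $\nabla_ZE+\tau\dot Z$ is square-integrable, so $\nabla_ZE$ is too. Next,

$$(I-P)C_\xi P=(I-P)AF+\langle\xi_\perp\omega^\top\rangle .$$

The last term is square-integrable by (18) and (19). Since $G$ is bounded, $G\preceq KH$, and so

$$\|(I-P)AF\|_F^2=\operatorname{Tr}\big((I-P)AGA^\top\big)\le K\operatorname{Tr}(BAHA^\top).$$

With (21), this proves (b). $\square$

## C Proof of Theorem 3

The proof is a volume argument, in the spirit of [18]. In a wide module, $F$ must come close to losing rank. If an error persisted, the flow would then expand volume faster than its bounded orbits allow.

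### C.1 Preliminary bounds

First we show that $Z$ stays in a compact subset of its open box. By (10), (18) and (19), each coordinate satisfies

$$\tau\dot z_i\le-\psi'(z_i)+K+p(t),$$

with $p\ge0$ integrable. Choose $\rho_1<\rho$ with $\psi'(\rho_1)\ge K+1$. The coordinate cannot stay above $\rho_1$ forever, so $z_i(t_0)\le\rho_1$ at arbitrarily late times $t_0$. After such a time,

$$z_i\le\rho_1+\tau^{-1}\int_{t_0}^\infty p,$$

which is below $\rho$ for large $t_0$. The lower bound is symmetric. In particular, $\psi''(z_i)$ is bounded along the trajectory.

Next, Lemma 1, (15) and (17) give

$$Q^\top Q,\ RR^\top,\ e^{-2t}I\preceq KS,\qquad V^\top V,\ G\preceq K(1+t)S,\qquad S\preceq KG .$$

The matrix $\hat M=S^{-1/2}MS^{-1/2}$ has symmetric part $I$, so $\|\hat M^{-1}\|\le1$. The first group of bounds gives $\|\hat M\|\le K$. Thus the symmetric part of $\hat M^{-1}$, which equals $\hat M^{-1}\hat M^{-\top}$, lies between $cI$ and $I$. Let $\chi$ be the smallest eigenvalue of $G$. Writing $M^{-1}=S^{-1/2}\hat M^{-1}S^{-1/2}$, we obtain

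$$c/\chi\le\operatorname{Tr}M^{-1}\le Ke^{2t}, \tag{22}$$

$$\|QM^{-1}R\|\le K,\qquad\|QM^{-1}\|\le Ke^t,\qquad\|VM^{-1}F\|\le K(1+t). \tag{23}$$

It follows that the two matrices

$$M^{-1}RQ=I-\lambda M^{-1},\qquad Q^\top QM^{-1}=I-\lambda M^{-1}-\Delta^\top QM^{-1} \tag{24}$$

are bounded.

### C.2 Divergence of the flow

We have $\langle s\xi^\top\rangle=M^{-1}FC_\xi$, $\langle qs^\top\rangle=QC_s$ and $\langle sq^\top\rangle=C_sQ^\top$. Under a variation of $M$ alone,

$$dC_s=-M^{-1}\,dM\,C_s-C_s\,dM^\top M^{-\top}.$$

The linear maps $X\mapsto Y_1XY_2$ and $X\mapsto Y_1X^\top Y_2$ have traces $\operatorname{Tr}Y_1\operatorname{Tr}Y_2$ and $\operatorname{Tr}(Y_1^\top Y_2)$, respectively. Apart from constants due to decay, the synaptic blocks therefore contribute the following terms to the divergence.

| Block | Contribution |
|---|---|
| $F$ | $\operatorname{Tr}M^{-1}\operatorname{Tr}C_\xi$ |
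| $V$ | $0$ |
| $Q$ | $\big(m-\operatorname{Tr}(QM^{-1}R)\big)\operatorname{Tr}C_s-\operatorname{Tr}(M^{-1}RQC_s)$ |
| $R$ | $-\operatorname{Tr}M^{-1}\operatorname{Tr}C_q-\operatorname{Tr}(Q^\top QM^{-1}C_s)$ |

By (23) and (24), their sum is at least $\operatorname{Tr}M^{-1}\langle|\xi|^2-|q|^2\rangle-K\dot\nu$. By (16), (17) and (22), this is at least $cE_l/\chi-K(1+t)\dot\nu$.

For the $Z$ block, substitute $Vs=VM^{-1}F\xi$ into (10). Its contribution is at least $-K(1+t)$, by (23) and the bound on $\psi''$.

Let $\Phi_t$ send an admissible initial state to the state at time $t$. Liouville's formula and (17) give

$$\log\det D\Phi_t\ge c\sum_l\int_0^t\frac{E_l}{\chi^{(l)}}-K(1+t)^2. \tag{25}$$

### C.3 The volume bound

Let $\Omega_j$ be the set of admissible states whose weights never exceed $j$ in norm. These sets are measurable, and by Theorem 2 they cover the admissible set. Since $\Phi_t$ is injective,

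$$\int_{\Omega_j}\det D\Phi_t=\operatorname{vol}\Phi_t(\Omega_j)$$

is bounded uniformly in $t$. Hence $\sum_{N\ge1}N^{-2}\det D\Phi_N$ is finite almost everywhere. Apply (25) at integer times and use monotonicity of the integrals. For almost every admissible state and every $l$, we obtain

$$\int_0^tE_l/\chi^{(l)}\le K(1+t)^2. \tag{26}$$

### C.4 Wide modules

Suppose that $k>T$. By (7),

$$F(t)^\top=e^{-t}F(0)^\top+\int_0^te^{t'-t}\langle\xi(t')s(t')^\top\rangle\,dt' .$$

If $\xi(t')$ is replaced by $\xi(t)$, the integral becomes a matrix of rank at most $T<k$. The distance from $F^\top$ to that matrix is therefore at least $\sqrt\chi$. By Cauchy–Schwarz, $\chi\le K\alpha\gamma$, where

$$\alpha(t)=e^{-t}+\int_0^te^{t'-t}\langle|\xi(t)-\xi(t')|^2\rangle\,dt',\qquad\gamma(t)=1+\int_0^te^{t'-t}\dot\nu(t')\,dt' .$$

We have $\langle|\xi(t)-\xi(t')|^2\rangle\le K(t-t')\int_{t'}^t\langle|\dot z|^2\rangle$. Fubini's theorem and (21) thus give $\int_0^\infty\alpha<\infty$. Likewise, (17) gives $\int_0^t\gamma\le K(1+t)$. By Hölder's inequality and (26),

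$$\Big(\int_t^{2t}E_l^{1/3}\Big)^3\le\int_t^{2t}\frac{E_l}{\alpha\gamma}\ \int_t^{2t}\alpha\ \int_t^{2t}\gamma=O(t^2)\,o(1)\,O(t)=o(t^3).$$

Since $E_l$ is bounded, summing over dyadic intervals proves (a).

### C.5 Global optimality

The pair $(Z,P)$ stays in a compact set. On this set the function

$$\Psi=\|\operatorname{grad}E\|^2+\sum_{l:\,d_{l-1}>T}E_l$$

is continuous, and it vanishes on average along the trajectory. The trajectory therefore spends a vanishing fraction of time in any compact subset on which $\Psi>0$. It remains to examine the zeros of $\Psi$.

In both (b) and (c), a zero of $\Psi$ has $\xi_\perp^{(n)}=0$. Stationarity in $z^{(n)}$ then reads $\beta(z^{(n)}-y)+\psi'(z^{(n)})=0$. In each coordinate the left side is strictly increasing and vanishes at $y$. Hence $z^{(n)}=y$.

In case (b), every $\xi_\perp^{(l)}$ is zero. Stationarity gives $\psi'=0$, and so $\psi=0$, at every activity. Thus $E=0$ at every zero of $\Psi$, which proves (b).

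In case (c), consider a zero of $\Psi$ at which all subspaces are graphs. We know that $\varepsilon^{(n)}=0$. Suppose that $\varepsilon^{(l+1)}=0$. Stationarity in $z^{(l)}$ gives $\varepsilon^{(l)}=-\psi'(z^{(l)})$. By (2) and (3), the lower right block of $(I-P)C_\xi P=0$ is $\langle\varepsilon(z-\varepsilon/g_b)^\top\rangle=0$. Taking the trace,

$$g_b^{-1}\langle|\varepsilon^{(l)}|^2\rangle=-\langle\psi'(z^{(l)})^\top z^{(l)}\rangle\le0 .$$

By induction all errors vanish, so $Z=Z(W)$ and $L(W)=0$. The networks with $\max_l\|W^{(l)}\|\le1/\kappa$ and $L(W)\ge\kappa$ thus form a compact set over which $\Psi>0$. This proves (c). $\square$

## D Proof of Theorem 4

We use the Tikhonov–Fenichel theorem [19] in the following form.

> Let $\dot\zeta=h_0(\zeta)+\beta h_1(\zeta)$ be smooth, and let $\mathcal M$ be a manifold of zeros of $h_0$. Suppose that at each point of $\mathcal M$, the derivative $Dh_0$ has $\operatorname{codim}\mathcal M$ eigenvalues with negative real part. Let $\Pi$ project onto the tangent space of $\mathcal M$ along the range of $Dh_0$. For $\beta=0$, solutions that start near a point of $\mathcal M$ converge to a nearby point of $\mathcal M$. If the $\beta=0$ solution from a given initial state converges to $\zeta_0\in\mathcal M$, then, as $\beta\to0$, $\zeta(u/\beta)$ converges to the solution of $\zeta'=\Pi h_1$ from $\zeta_0$. The convergence is uniform on compact intervals of positive times on which that solution exists.

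Our state $\zeta$ consists of $Z$, the weights and the leak, which obeys $\dot\lambda=-2(\lambda-\lambda_\infty)$. Let $\mathcal M$ be the set of resting states over a small neighborhood of $\mathcal W$. We call the parameters $\eta=1$, $\lambda_\infty=0$ *nominal*. In this section $E$ is evaluated at $\beta=0$.

### D.1 Resting states attract

At a resting state, $M=FF^\top$, $\xi_\perp=0$ and $s=F_a^{-1}r$. Hence $C_s=I$ and $h_0=0$.

For small $\lambda_\infty$, the matrix $R$ has full rank on $\mathcal M$. The defining equations of $\mathcal M$ are then independent, as one sees by varying $\lambda$, $Z$, $F_a$ at fixed $W$, $R$, $Q$ and $V$ in turn. So $\mathcal M$ is a manifold that depends smoothly on $\lambda_\infty$. Its part over $\mathcal W$ is compact.

At nominal parameters there is a chain of invariant manifolds $\mathcal M\subset\mathcal M_1\subset\mathcal B$. Here $\mathcal B$ is the balanced set with $\lambda=0$, and $\mathcal M_1$ is its subset on which $Z=Z(W)$. We compute the eigenvalues of $Dh_0$ along this chain.

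1. Transverse to $\mathcal B$, Lemma 1 and the equation for $\lambda$ give a triangular system with eigenvalues $-1$ and $-2$.

2. Within $\mathcal B$, Theorem 1 shows that the linearized dynamics of $(Z,W)$ are closed, with matrix
$$-\mathcal G^{-1}\nabla^2E,\qquad\mathcal G=\operatorname{diag}(\tau I,\mathcal A_0^{-1}). \tag{27}$$
By (2), $E$ is locally a positive definite form in the residuals $z-Wr$. These vanish at rest, and their derivative in $Z$ is unit triangular. So $\nabla^2E\succeq0$, its kernel is $\{(\mathcal JX,X)\}$, and $\nabla^2_{ZZ}E\succ0$. The eigenvalues transverse to $\mathcal M_1$ are therefore negative.

3. Within $\mathcal M_1$, both $Z$ and $W$ are constant and $\dot\Gamma=2(C_r-\Gamma)$. The eigenvalue transverse to $\mathcal M$ is $-2$.

The spectral hypothesis thus holds at nominal parameters. By continuity and compactness, it holds over $\mathcal W$ when $\delta$ is small.

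### D.2 Only the gradient drives the slow flow

For a force $\phi$ on the activities, let $[\phi]$ be the tangent vector with $Z$ component $\phi/\tau$ and all other components zero. Then $h_1=[\phi]$, where $\phi$ equals $y-z^{(n)}$ on the output layer and zero elsewhere. On $\mathcal M$, the chain rule gives $\mathcal J^*\phi=-\nabla L(W)$.

*Claim. At a resting state, for any rates, $\mathcal J^*\phi=0$ implies $\Pi[\phi]=0$.*

Whenever $V=F^\top$, $R=Q^\top$ and $M=FF^\top$, we have $\tau\dot Z=-\nabla_ZE$. Before multiplication by the rates, $V$ and $F^\top$ have the drift (14), while $Q$ and $R^\top$ have the drift $Q(C_s-I)$. We make two variations that preserve these three relations.

First, vary only $Z$, by $dZ=-(\nabla^2_{ZZ}E)^{-1}\phi$. This changes $\dot Z$ by $\phi/\tau$. Differentiating $\nabla_ZE(Z(W),W)=0$ gives $\nabla^2_{WZ}E=-\mathcal J^*\nabla^2_{ZZ}E$. Thus $\nabla_WE$ changes by $\mathcal J^*\phi=0$. Since $\nabla_WE=-\langle\varepsilon s^\top\rangle F_a^\top$, Eq. (3) shows that $\langle\xi_\perp s^\top\rangle$ is unchanged to first order. The synaptic drifts therefore change by $VY$ and $QY$, where $Y=dC_s$ is symmetric.

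Second, hold $Z$ fixed and follow the curve $V(b)=V(I-bY/2)$. Adjust $F$, $Q$ and $R$ smoothly to keep the three relations, which is possible because $Q$ has full rank. The subspace does not move, so $\xi_\perp$ and $\dot Z$ stay zero. Also $C_s=I+bY+O(b^2)$. The synaptic drifts again change by $VY$ and $QY$.

The rates multiply both changes in the same way. Hence $Dh_0$ maps the difference of the two variations to $[\phi]$, which proves the claim.

Regularity makes $\mathcal J$ injective: $\mathcal JX=0$ forces $X^{(l)}r^{(l-1)}=0$ on every sample, and hence $X=0$. Thus $\mathcal J^*$ is onto. By the claim, there is a unique linear operator $\mathcal A$ such that

$$dW(\Pi[\phi])=\mathcal A\,\mathcal J^*\phi\qquad\text{for all }\phi .$$

It depends continuously on the resting state and the parameters. The reduced flow satisfies $\bar W'=-\mathcal A\nabla L(\bar W)$.

### D.3 The preconditioner

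At nominal parameters, $[\phi]$ is tangent to $\mathcal B$ and $\Pi=\lim_{t\to\infty}e^{tDh_0}$. By (27), the $(Z,W)$ part of $\Pi[\phi]$ is the $\mathcal G$-orthogonal projection of $(\phi/\tau,0)$ onto $\{(\mathcal JX,X)\}$. Its normal equation is

$$(\tau\mathcal J^*\mathcal J+\mathcal A_0^{-1})X=\mathcal J^*\phi .$$

This gives the stated formula for $\mathcal A$, which is symmetric and positive definite. By continuity and compactness, $\mathcal A+\mathcal A^*\succeq cI$ over $\mathcal W$ after decreasing $\delta$.

The resting states over $\mathcal W$ form a compact set, so the reduced solution exists until $\bar W$ leaves $\operatorname{int}\mathcal W$. The Tikhonov–Fenichel theorem now gives the result. $\square$
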